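# Markov Equivalence with Feedback and Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two directed graphs entail the same d-separation statements about their measured variables, allowing cycles, latent variables and selection variables together. For graphs with at most k latent variables, equivalence holds exactly when generalized adjacencies and colliders agree up to order k + 1, and this order is sharp. Equivalence can be decided in time 2^d times a polynomial, provided each graph has either at most d latent variables or at most d feedback loops in any confounded cluster. Under the Strong Exponential Time Hypothesis the base 2 is optimal for both parameters. The general problem is coNP-complete, even when one of the two graphs is acyclic.

## 1. Introduction

### 1.1 Causal conclusions depend on which models are equivalent

Independence facts support a causal conclusion only if the conclusion holds in every model that entails just those facts. So we need to know when two models entail the same ones.

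Spirtes, Glymour and Scheines [Spirtes 89] considered distributions whose conditional independencies are exactly the d-separations of an acyclic graph on the measured variables. Their Theorem 1 says that two variables are adjacent exactly when they are dependent given every set of other variables (Principle I). Their Theorem 2 says that an unshielded triple collides exactly when its ends are dependent given every set containing its middle (Principle II). They conjectured that these two principles determine all the graphs representing the distribution, and Verma and Pearl proved it [Verma 90].

### 1.2 The difficulty of the equivalence problem

These theorems assume that there is no feedback and that every common cause is measured. Models of markets or of gene regulation often violate both assumptions. For linear Gaussian models with feedback, d-separation still gives exactly the entailed conditional independencies [Spirtes 95, Koster 96], so the question remains meaningful.

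Either assumption can be dropped alone. Graphical criteria and polynomial-time tests are known for acyclic graphs with latent and selection variables [Spirtes 97, Ali 09, Hu 20, Wienöbst 22], and for cyclic graphs on measured variables [Richardson 96, Richardson 97, Claassen 23]. What happens when both assumptions are dropped?

### 1.3 Earlier work on feedback with latent variables

For this setting there are discovery procedures based on satisfiability solvers [Hyttinen 13] and on sound orientation rules [Strobl 19]. Equivalence has been characterized under σ-separation [Mooij 20, Yao 25], a criterion for nonlinear feedback that omits some independencies of linear models. Meek and Sadeghi characterize equivalence within the class they call separable graphs [Meek 26]. Mogensen proved coNP-completeness for the different, asymmetric separation used for local independence [Mogensen 23].

We know of no earlier work that extends the two principles to a complete criterion for d-separation in arbitrary directed graphs with latent variables, or that determines the complexity of the problem. We do both.

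## 2. The Claims

Throughout, *equivalent* means having the same d-separation statements about the measured variables. For directed graphs with cycles, latent variables and selection variables we prove the following.

(1a) Principles I and II extend to principles of every order, which hold whenever the graph represents the distribution by d-separation (Theorem 1).

(1b) Among graphs with at most k latent variables, the principles of order at most k + 1 determine the equivalence class. Those of order at most k do not (Theorem 2).

(2a) Equivalence of graphs with at most n vertices is decidable in time 2^d n^{O(1)} if each graph has at most d latent variables or at most d loops per cluster, as defined in Section 6 (Theorem 3). Both polynomial cases of Section 1.2 have d = 0.

(2b) Under the Strong Exponential Time Hypothesis, the base 2 cannot be lowered for either parameter (Theorem 4).

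(3) Equivalence is coNP-complete even if one graph is acyclic. Deciding that a graph has no acyclic equivalent is NP-hard (Theorem 5).

Claim (1a) is a modest extension of known facts about inducing paths and itineraries [Richardson 97, Strobl 19]. The contribution lies in the other claims. A footnote in [Spirtes 89] guesses that deciding equivalence is intractable. Claim (3) shows that, for d-separation, it becomes so once feedback and latent variables occur together.

## 3. Feedback and Statistical Dependence

A **causal graph** is a finite directed graph with no edge from a vertex to itself. Its vertices are divided into measured variables O, latent variables L, and selection variables Z, which are always conditioned on. Graphs being compared share O but need not share L or Z. A **loop** is a strongly connected component with at least two vertices.

Every vertex counts as its own ancestor and descendant. For W ⊆ O, let A(W) be the set of ancestors of W ∪ Z. We add a subscript when the graph needs naming. A set B ⊆ O is **closed** if B = O ∩ A(B).

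The **family** of a vertex consists of the vertex and its parents. If a set A contains all its ancestors, its **moral graph** M(A) has vertex set A and joins two vertices whenever both lie in the family of some member of A.

For distinct u, v ∈ B ⊆ O, we write **[u, v | B]** for the statement that u and v are d-separated by (B ∖ {u, v}) ∪ Z. Statements about sets of variables reduce to these. We use two standard forms of d-separation, both valid with cycles [Lauritzen 90, Spirtes 95, Forré 17].

> **(D1)** [u, v | B] fails exactly when there is a *B-open* walk from u to v. This is a walk that contains u and v only at its ends, and on which an interior occurrence of a vertex is a collider exactly when that vertex is in B ∪ Z. A walk may traverse edges in either direction and may repeat them.
>
> **(D2)** [u, v | B] fails exactly when M(A(B)) has a path from u to v whose interior avoids B ∪ Z.

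A distribution P on O *satisfies* [u, v | B] if u and v are independent given B ∖ {u, v}. A graph **represents** P if P satisfies exactly the statements that hold in the graph. This is Principle III of [Spirtes 89], applied to the measured variables.

We now define the two graphical notions that replace adjacencies and unshielded colliders. Let W ⊆ O. We call |W| the **order**.

> Distinct u, v ∈ O are **W-linked** if M(A(W ∪ {u, v})) has a path from u to v whose interior vertices are all latent. We call such a path a *latent path*.
>
> A **W-path** is a sequence of distinct measured variables in which consecutive ones are W-linked. It is *chordless* if no other two are W-linked.
>
> A **W-collider segment** is a chordless W-path u, x₁, …, xₘ, v with m ≥ 1 whose interior lies in one strongly connected component and outside A(W ∪ {u, v}).

Enlarging W never destroys a link. Cutting the path in (D2) at its measured vertices, and conversely joining latent paths end to end, gives the following.

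**Lemma 1.** *[u, v | B] fails exactly when some B-path from u to v has its interior in A(B) ∖ B. In particular, if B is closed, it fails exactly when u and v are B-linked.*

Call a chordless W-path with ends u, v and nonempty interior **avoidable** if P satisfies [u, v | B] for some B ⊇ W ∪ {u, v} disjoint from that interior. The generalized principles are these.

> **Principle A:** u and v are W-linked if and only if P satisfies [u, v | B] for no B ⊇ W ∪ {u, v}.
>
> **Principle B:** The W-collider segments are the avoidable W-paths that have no avoidable proper subpath.

**Theorem 1.** *If a causal graph represents P, then Principles A and B hold for every W. Moreover, if u, x, v is a chordless W-path and x lies in no loop, then this path is a W-collider segment exactly when u and v are (W ∪ {x})-linked.*

*Proof.* If u and v are W-linked, Lemma 1 shows that [u, v | B] fails for every B ⊇ W ∪ {u, v}. If they are not, it holds for the closed set O ∩ A(W ∪ {u, v}). This proves Principle A. The same closed set shows that every collider segment is avoidable.

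Next we show that every avoidable path contains a collider segment. Let its ends be u and v. By Lemma 1, some interior vertex x lies outside A(W ∪ {u, v}), and then so do all descendants of x. Choose such an x so that each of its descendants on the path is also its ancestor. Take the maximal run of consecutive descendants of x on the path that contains x. The run lies in one strongly connected component and includes neither u nor v. The two vertices flanking it are not descendants of x. Together with them, the run is a collider segment.

No collider segment properly contains another, because an end of the smaller one would lie in the same strongly connected component as its interior. Principle B follows.

For the last assertion, suppose u, x, v is a collider segment and put A = A(W ∪ {u, x, v}). A child of x in A would be an ancestor of W ∪ Z ∪ {u, v} or of x, and both are excluded. So the neighbors of x in M(A) are its parents, which are pairwise adjacent. The latent paths from u to x and from x to v can therefore be spliced so as to omit x, which links u and v. If the path is not a collider segment, then x ∈ A(W ∪ {u, v}), and adding x to W cannot link u and v. ∎

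Take an acyclic graph with L = Z = ∅, and W = ∅. Links are then adjacencies, collider segments are unshielded colliders, and Theorem 1 gives Theorems 1 and 2 of [Spirtes 89].

The proof uses P only through the statements it satisfies. We may therefore apply it to the statements of any causal graph. In particular, equivalent graphs have the same links and collider segments of every order.

## 4. Examples

### 4.1 Two small cases

In the graph a → x ⇄ y ← b, from [Spirtes 95], a and b are d-separated by ∅ and by {x, y}, but not by x alone. The path a, x, b is a collider segment of order 0, although a separating set contains x. So Principle II needs the amendment we have made.

Latent variables produce differences of higher order. Let G and H both contain the loops x ⇄ x′ and y ⇄ y′. With λ and μ latent, let their other edges be

> G: a → x ← λ → y ← b,
>
> H: a → x ← λ → y and x′ ← μ → y′ ← b.

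By (D2), these graphs differ in exactly one statement. The set {x, x′, y, y′} separates a from b in H but not in G. The difference appears only when both loops are conditioned on.

### 4.2 Loops as switches

The second example belongs to a general construction, based on the contact networks of [Shannon 49].

A **network** N has two terminals a and b, further nodes called *hubs*, and a set of *switches*. Each of its edges has one or two ends and is labelled by a switch. For a set T of switches, put f_N(T) = 1 if the edges labelled in T connect a to b, and f_N(T) = 0 otherwise.

Define a causal graph K(N), without selection variables, as follows.

- The terminals are measured and the hubs are latent.
- Each switch i has a **block** Sᵢ of at least two measured variables, with edges in both directions between any two of them.
- Each network edge labelled i is assigned its own vertex of Sᵢ, and its ends become parents of that vertex.

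Blocks may have spare vertices. When comparing networks on the same switches we use the same blocks. The loops of K(N) are its blocks.

For B ⊆ O, let T(B) be the set of switches whose blocks meet B. The set A(B) contains these blocks and is disjoint from the others. Network nodes have no parents, and the family of a block vertex consists of its block and the ends of at most one network edge. So the edges of M(A(B)) are exactly the following, for i ∈ T(B):

> **(M)** the edges inside Sᵢ; the edges from every vertex of Sᵢ to every end of a network edge labelled i; and the two-ended network edges labelled i.

To **pad** a network, give every switch a one-ended edge at a and another at b. If there are several switches, also choose one hub, creating it if there is none, and give every switch a one-ended edge there. Padding does not change f_N. Write K*(N) for the graph of the padded network.

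**Lemma 2.** *In K\*(N), the statement [u, v | B] holds exactly when {u, v} = {a, b}, the set B ∖ {a, b} is a union of blocks, and f_N(T(B)) = 0. Hence K\*(N) and K\*(N′) are equivalent exactly when f_N = f_{N′}.*

*Proof.* By (M), a block vertex is ∅-linked to a, to b and to the rest of its block. Through the chosen hub it is also ∅-linked to the vertices of every other block. So only a and b can be separated.

If B meets a block but omits one of its vertices x, then a, x, b is a path as in (D2). Otherwise every vertex of A(B) outside B is a hub. The paths in (D2) are then the network paths from a to b labelled in T(B). ∎

## 5. Characterizing Equivalent Models

We begin by locating a difference between two graphs whose links agree.

**Lemma 3.** *Suppose G and H have the same W-links for every W, and [a, b | C] holds in G but fails in H. Then G has a C-collider segment whose interior lies in A_H(C).*

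*Proof.* By Lemma 1 there is a C-path from a to b with interior in A_H(C) ∖ C. A shortest such path is chordless. Because [a, b | C] holds in G, this path has nonempty interior and is avoidable in G. By Principle B it contains a collider segment of G. ∎

**Theorem 2.** *Let G and H be causal graphs with at most k latent variables each. They are equivalent if and only if they have the same W-links and the same W-collider segments for every W with |W| ≤ k + 1. For every k ≥ 0, this becomes false if k + 1 is replaced by k.*

So if G represents P, the graphs with at most k latent variables that represent P are exactly those that obey Principles A and B for P up to order k + 1.

*Proof.* Necessity follows from Theorem 1. For sufficiency, it is enough to show that links and collider segments agree for every W. Lemma 3 then rules out a statement that holds in only one graph, since the segment it supplies cannot be a collider segment of the other.

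*Links.* Let u and v be W-linked in G. Their latent path has at most k + 1 edges. Each edge lies in the family of an ancestor of some member of W ∪ Z ∪ {u, v}. Choosing at most one member of W per edge gives W₀ ⊆ W, with |W₀| ≤ k + 1, such that u and v are W₀-linked in G. They are then W₀-linked in H, and so W-linked in H. The converse is symmetric.

*Collider segments.* Let σ be a W-collider segment of G with ends u and v. We first find W₀ ⊆ W, with |W₀| ≤ k, such that σ is a W₀-path in G.

Let F be the undirected graph on L_G ∪ {u, v} that joins two vertices when they are adjacent in M(A_G(W)). Since u and v are not W-linked, they are not adjacent in F, and no component of F − {u, v} is adjacent to both. For each such component choose a spanning tree. If the component is adjacent to u or to v, also choose one edge joining it to that vertex. A component with c vertices receives at most c edges, so at most k edges are chosen. Pick W₀ ⊆ W, with |W₀| ≤ k, such that all the chosen edges lie in M(A_G(W₀)).

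Let y and y′ be consecutive on σ, and take their latent path in M(A_G(W ∪ {y, y′})). Each of its edges comes from the family of a vertex in A_G({y, y′}) or in A_G(W). An edge of the first kind survives when W is replaced by W₀. An edge of the second kind has both ends in A_G(W), so neither end is interior to σ. It is therefore an edge of F, and can be replaced by a path of chosen edges with latent interior. Thus y and y′ are W₀-linked.

Shrinking W creates neither chords nor ancestors. So σ is a W′-collider segment of G whenever W₀ ⊆ W′ ⊆ W. By hypothesis it is also one in H for W′ = W₀, and for W′ = W₀ ∪ {w} with any w ∈ W. Hence in H its interior lies in one strongly connected component and contains no ancestor of u, v, Z_H or any w ∈ W. It is a chordless W-path in H because the links agree. So it is a W-collider segment of H. Again the converse is symmetric.

*Sharpness.* Let N′ be a path from a to b through k hubs, with k + 1 different switches on its edges. Let N have the same nodes and switches but no edges. The graphs K*(N) and K*(N′) each have k latent variables, and they are inequivalent by Lemma 2.

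A set W with |W| ≤ k misses some block. In both graphs, therefore, a and b form the only pair that is not W-linked. In both, the W-collider segments are the paths a, x, b for which W misses the block of x. ∎

## 6. Deciding Equivalence

Used directly, Theorem 2 requires about n^{k+1} sets W. A much shorter test is available.

### 6.1 Two lists of statements

Let k(G) be the number of latent variables of G. Join each latent variable to its children, and join any two vertices in the same loop. Call the connected components of the result **clusters**. They are a version of the consolidated districts of [Forré 19]. Let ℓ(G) be the largest number of loops in one cluster, and put

> d(G) = min(k(G), ℓ(G)).

**The loop list.** Fix a measured representative of every loop that has a measured vertex. Take distinct u, v ∈ O and a set T, possibly empty, of representatives from a single cluster. Put B = O ∩ A(T ∪ {u, v}). List [u, v | B] if it holds in G.

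For acyclic graphs this list is the pairwise Markov property, whose sufficiency follows from [Sadeghi 14].

**The latent list.** Take distinct u, v ∈ O and split L into two parts L_u and L_v. Call a vertex *mixed* if its family meets both {u} ∪ L_u and {v} ∪ L_v. Optionally choose one further variable x ∈ O. Let B consist of the measured variables with no ancestor that is mixed or equal to x. List [u, v | B] if u, v ∈ B and the statement holds in G.

If G has n vertices, the lists have at most n³2^{ℓ(G)} and n³2^{k(G)} entries respectively.

### 6.2 The procedure

**Theorem 3.** *Choose either list for G and either list for H. Then G and H are equivalent if and only if every statement listed for each graph holds in the other. Consequently, equivalence of causal graphs with at most n vertices can be decided in time 2^d n^{O(1)}, where d = max(d(G), d(H)).*

We need one lemma for each list.

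**Lemma 4.** *If the loop list of G holds in H, then every statement that holds in G holds in H.*

*Proof.* Ancestors, links and closed sets refer to G. Walks are in H.

*Closed sets.* Suppose that for some closed B, a statement [u, v | B] holds in G while H has a B-open walk π from u to v. Among all such u, v, B and π, choose π as short as possible.

Let c₁, …, c_r be the measured colliders on π, in order, and put c₀ = u and c_{r+1} = v. These are distinct, since the part of π between two occurrences of a collider could be cut out. Replace B by its closed subset O ∩ A({c₀, …, c_{r+1}}). The walk is still B-open, and [u, v | B] still holds in G by Lemma 1.

For every pair cᵢ, cⱼ other than u, v, the subwalk between them is B-open and shorter than π. By minimality, [cᵢ, cⱼ | B] fails in G. So all these pairs are B-linked.

Choose a minimal T ⊆ {c₁, …, c_r} with A(T ∪ {u, v}) = A(B). Let t ∈ T and W = (T ∖ {t}) ∪ {u, v}. Minimality gives t ∉ A(W), while A(W ∪ {t}) = A(B). Thus u, t, v is a W-collider segment whose ends are not (W ∪ {t})-linked. By Theorem 1, t lies in a loop. Also, every child of t in A(B) must be an ancestor of t, and so lies in the loop of t.

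Now take distinct t, t′ ∈ T and a latent path between them in M(A(B)). Each edge of this path lies in the family of some x ∈ A(B). A latent end of the edge is x or a parent of x, so it is in the cluster of x. An end equal to t or t′ is in the same loop as x, by the preceding paragraph. Hence the whole path lies in one cluster.

So T consists of members of loops in a single cluster. Replacing them by their representatives does not change their ancestors. Therefore [u, v | B] is on the loop list, which is a contradiction.

*General sets.* Suppose H has a C-open walk from u to v, and put B = O ∩ A(C). Cut the walk at every occurrence of a member of B ∖ C. Each piece with distinct ends is B-open. By the closed case its ends are B-linked, and hence C-linked, since A(B) = A(C). These links contain a C-path from u to v with interior in A(C) ∖ C. So [u, v | C] fails in G. ∎

**Lemma 5.** *If u and v are not W-linked in G, the latent list of G contains a statement [u, v | B] with B ⊇ W ∪ {u, v}. Given also x ∈ O ∖ A(W ∪ {u, v}), the set B can be chosen to contain no descendant of x.*

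*Proof.* Put A = A(W ∪ {u, v}). Let L_u consist of the latent variables reachable from u in M(A) through latent variables alone, and let L_v = L ∖ L_u. Families are cliques in M(A), and u and v are not W-linked. So no vertex of A is mixed.

Let A′ be the set of vertices with no ancestor that is mixed or, if x is given, equal to x. Then A′ contains A and all its own ancestors. The set B = O ∩ A′ contains W ∪ {u, v}. Since Z ⊆ A′, we have A(B) ⊆ A′, so B is closed.

A latent path from u to v in M(A(B)) would have an edge from {u} ∪ L_u to {v} ∪ L_v. That edge would require a mixed vertex in A′. So [u, v | B] holds, and it is listed. ∎

*Proof of Theorem 3.* Necessity is immediate. Suppose each chosen list holds in the other graph.

If u and v are not W-linked in G, then some [u, v | B] with B ⊇ W ∪ {u, v} holds in H. For the loop list this follows from Principle A and Lemma 4, and for the latent list from Lemma 5. So u and v are not W-linked in H. By symmetry, all links agree.

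Suppose [a, b | C] holds in G and fails in H. By Lemma 4, the list chosen for G is its latent list. By Lemma 3, G has a C-collider segment σ with interior in A_H(C). Let u and v be its ends and x an interior vertex.

Lemma 5 gives a listed statement [u, v | B] such that B ⊇ C ∪ {u, v} and B contains no descendant of x in G. So B misses the interior of σ. In H, σ is then a B-path with interior in A_H(B) ∖ B. By Lemma 1 the listed statement fails in H, which is a contradiction. The same argument applies with G and H exchanged.

For the time bound, use for each graph the list belonging to its smaller parameter. Each candidate entry can be built, and tested by (D2), in polynomial time. ∎

### 6.3 The exponential factor is needed

The Strong Exponential Time Hypothesis (SETH) says that for every δ < 1 there is a w such that satisfiability of w-CNF formulas in r variables cannot be decided in time O(2^{δr}) [Impagliazzo 01a].

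We also use the sparsification lemma [Impagliazzo 01b]. For all w and ε > 0 there is a constant c with the following property. In time 2^{εr} r^{O(1)}, a w-CNF formula in r variables can be written as a disjunction of at most 2^{εr} such formulas in the same variables, each with at most cr clauses. The grouping of clauses and variables below is a standard device in such reductions; see [Cygan 16].

**Theorem 4.**

*(a) For every k ≥ 1 there is a causal graph G, with k latent variables and O(k) vertices, that has 2^k true statements with the following property. For each of them, some causal graph differs from G in that statement alone.*

*(b) Assume SETH and let δ < 1. No algorithm decides equivalence in time 2^{δk} n^{O(1)}, where k bounds the number of latent variables in both graphs. No algorithm decides it in time 2^{δℓ} n^{O(1)}, even if ℓ bounds the total number of loops in each graph.*

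Part (a) shows unconditionally that any lists of true statements that work as in Theorem 3 must sometimes have 2^k entries.

*Proof.* (a) Let N have k hubs, each joined to a and to b, with a different switch on each of the 2k edges. There are 2^k maximal sets T with f_N(T) = 0. Adding a new path from a to b, labelled by the members of one such T, changes f_N at T alone. Blocks of size five suffice for all these padded networks. Take G = K*(N) and apply Lemma 2.

(b) Fix ε > 0 with δ(1 + ε) + ε < 1, and fix any clause width w. In each of the two cases we build polynomial-size networks N and N′ such that f_N = f_{N′} exactly when a given formula is unsatisfiable. We then apply Lemma 2.

*Latent variables.* After sparsification the formula has r variables and at most cr clauses. Divide the clauses into m ≤ εr + 1 groups of at most ⌈c/ε⌉ clauses each. For each group, make one switch for every assignment to the group's variables that satisfies the group. There are a bounded number of switches per group.

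The hubs of N are the r variables. For each switch and each variable it assigns, add an edge with that label from the variable to a if the value is true, and to b if it is false. Then f_N(T) = 1 exactly when two assignments in T conflict.

To form N′, add a chain a = h₀, h₁, …, hₘ = b through new hubs, joining h_{j−1} to h_j by one edge for each switch of group j. The functions f_N and f_{N′} differ exactly when some conflict-free T meets every group. That happens exactly when the formula is satisfiable.

Both graphs have at most r + m − 1 ≤ (1 + ε)r latent variables. The supposed algorithm would decide w-CNF satisfiability in time 2^{(δ(1+ε)+ε)r} r^{O(1)} for every w, contrary to SETH.

*Loops.* Choose constants g and t with 2t ≤ (1 + ε)g such that a set of 2t elements has at least 2^g subsets of size t. Divide the r variables into ⌈r/g⌉ groups of at most g. Give each group 2t switches, and encode its assignments by distinct t-element sets of those switches. Call these sets codewords.

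For every set of t + 1 switches in one group, N has a separate path from a to b labelled by that set. So f_N(T) = 0 exactly when T has at most t switches in each group. Such a T contains at most one codeword per group.

To form N′, add a new chain from a to b with one stage per clause. The stage for a clause consists of parallel paths. There is one for each group assignment that makes a literal of the clause true, and it is labelled by the codeword of that assignment.

The codewords of a satisfying assignment connect this chain while keeping f_N = 0. Conversely, if T connects the chain and f_N(T) = 0, its codewords give a consistent partial assignment satisfying every clause. So the functions differ exactly when the formula is satisfiable. Each graph has at most (1 + ε)r + 2t loops, and SETH is contradicted as before. ∎

## 7. Inferring Feedback

### 7.1 A sufficient condition for feedback

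In an acyclic graph, one can pass between nested separating sets one variable at a time. The idea goes back to [Tian 98], and we include the short proof.

**Lemma 6.** *Suppose [u, v | B₀] and [u, v | B] hold in an acyclic causal graph, with B₀ ⊊ B. Then [u, v | B₀ ∪ {x}] holds for some x ∈ B ∖ B₀.*

*Proof.* If some x ∈ B ∖ B₀ lies in A(B₀), adding it leaves the moral graph unchanged, so separation persists. Otherwise choose x ∈ B ∖ B₀ with no other ancestor in B ∖ B₀. Then A(B₀ ∪ {x}) is contained in A(B) and includes no other member of B ∖ B₀. A path violating [u, v | B₀ ∪ {x}] in the sense of (D2) would also violate [u, v | B]. ∎

A failure of this property proves that feedback is present, whatever latent and selection variables are allowed.

### 7.2 The difficulty of detecting feedback

**Theorem 5.** *Equivalence of causal graphs is coNP-complete. This remains so when one graph is acyclic and neither has selection variables. Deciding that a given causal graph is equivalent to no acyclic causal graph is NP-hard.*

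*Proof.* A statement that holds in only one graph certifies inequivalence, so equivalence is in coNP.

Take a 3-CNF formula with m ≥ 2 clauses, and make one switch for each occurrence of a literal. A *chain* consists of nodes h₀, …, hₘ, with h_{j−1} joined to h_j by one edge for each switch of clause j. Let N be the union of the following chains.

- A *left chain*, with h₀ = a.
- A *right chain*, with hₘ = b.
- For each pair of contradictory literal occurrences in different clauses, a *conflict chain* with h₀ = a and hₘ = b. In those two clauses it keeps only the edges of the two occurrences.

All other nodes are distinct hubs. Put G = K(N), without padding. Let layer j be the union of the blocks of clause j. Let layer 0 be {a} and layer m + 1 be {b}.

Let H have the same measured variables and latent variables λ₀, …, λₘ. Its only edges run from λⱼ to every vertex in layers j and j + 1. This graph is acyclic, and by (D2) it obeys the rule

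> **(R)** [u, v | B] holds exactly when B misses some layer strictly between the layers of u and v.

We compare G with (R), using (M).

Suppose B misses a layer j strictly between those of u and v. Put the earlier layers and all nodes hᵢ with i < j on one side. Put the later layers and all nodes hᵢ with i ≥ j on the other. No edge of M(A(B)) crosses, so [u, v | B] holds in G.

Suppose instead that B meets every layer strictly between. If neither u nor v is b, the left chain supplies a latent path between them. If neither is a, the right chain does. So G can depart from (R) only in statements [a, b | B] where B meets every layer.

*If the formula is unsatisfiable*, take such a B and choose from each clause one switch in T(B). Two of the chosen literals are contradictory, and their conflict chain links a to b. So G obeys (R) and is equivalent to H.

*If the formula is satisfiable*, fix a satisfying assignment and choose one true literal in each clause. Let B consist of a, b and the chosen blocks. Every vertex of A(B) outside B is a hub, and no conflict chain connects a to b. So [a, b | B] holds in G.

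Let S be the chosen block in layer 1, and put B₀ = B ∖ S. Then [a, b | B₀] also holds. For any x ∈ S, take another vertex x′ ∈ S. In M(A(B₀ ∪ {x})), the vertex x′ is adjacent to a and to the node h₁ of the right chain, and that chain continues to b. So [a, b | B₀ ∪ {x}] fails for every x ∈ S. By Lemma 6, G is equivalent to no acyclic causal graph, and in particular not to H.

Both graphs are built in polynomial time, which proves both hardness claims. ∎

## 8. Conclusion

Adjacencies and colliders, suitably generalized, still determine equivalence when feedback, latent variables and selection occur together. With k latent variables they must be compared up to order k + 1. The decision takes polynomial time if each graph has only logarithmically many latent variables, or logarithmically many loops per cluster. No polynomial-time criterion covers all graphs unless P = NP. Unless NP = coNP, equivalence cannot always be certified by a polynomial-size sequence of efficiently checkable graph transformations either.

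These results have limits. They concern d-separation, which is correct for linear Gaussian feedback models but can fail for nonlinear ones. They compare conditional independencies only, so equivalent graphs may still differ in tetrad or other constraints. Finally, they compare given graphs, and do not supply an efficient way to construct a first graph from sample data.
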